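\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.0truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[sort&compress,numbers,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\rF}{\mathrm F}
\newcommand{\dd}{\mathrm D}
\renewcommand{\O}{\mathrm{O}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Oracle Complexity of Finite-Sum Nonlinear Least Squares\\ via a Parameter-Free Variance-Reduced Gauss--Newton Method}
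\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine how many evaluations of individual residuals and their gradients are needed to find an $\epsilon$-stationary point of a nonlinear least-squares problem with $n$ residuals.
  Let $T = \Theta(\epsilon^{-2})$ be the leading term in the iteration complexity of the Gauss--Newton method, and let $\kappa$ be the condition number of its subproblems.
  Under average smoothness, the answer is of order
  \[
    \sqrt{n}\, T + (nT)^{3/4} \min\{n, \kappa\}^{1/4} + n T^{2/3},
  \]
  up to an additive $\O(n \log\log \kappa)$.
  The upper bound is attained by a variance-reduced Gauss--Newton method that uses no acceptance test and achieves the optimal dependence on $n$ and $\epsilon$ without knowing any smoothness constant.
  Its leading term improves on the Gauss--Newton method by a factor of $\sqrt n$ and on PAGE by a factor of $\kappa$.
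  The lower bound holds for all randomized algorithms.
  If the Jacobian is Lipschitz continuous only in the operator norm, the answer is of order $nT$, up to the same additive term, so sampling cannot help.
\end{abstract}

\smallskip
\noindent\textbf{Keywords:} Nonlinear least squares, Gauss--Newton method, variance reduction, parameter-free algorithms, oracle complexity, lower bounds

\noindent\textbf{MSC2020:} 90C26, 90C30, 90C60, 65K05

\section{Introduction}
We consider the nonlinear least-squares problem
\begin{align}
  \min_{x \in \R^d}\ \Big\{ f(x) \coloneqq \frac12 \norm{F(x)}^2 = \frac12 \sum_{i=1}^n F_i(x)^2 \Big\},
  \label{eq:problem}
\end{align}
where $F \colon \R^d \to \R^n$ has Jacobian $J$.
In regression, each residual $F_i$ corresponds to a data point, so the natural unit of cost is a \emph{row evaluation}, which returns $F_i(x)$ and $\nabla F_i(x)$ for one index $i$ and one point $x$.
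The goal is an $\epsilon$-stationary point, i.e., a point with $\norm{\nabla f(x)} \leq \epsilon$.
Suppose that $J$ is $L$-Lipschitz and bounded by $\sigma$, and that $\norm{F(x_0)} \leq R$ at the initial point.
Besides $n$, the problem has two scale-invariant parameters:
\begin{align}
  T \coloneqq \frac{L R^3}{\epsilon^2}, \qquad \kappa \coloneqq \frac{\sigma^2}{L R}.
  \label{eq:T_kappa}
\end{align}
The parameter $\kappa$ is large when the problem is ill-conditioned, nearly linear, or has small residuals.

\emph{Gauss--Newton methods} exploit the squares in \eqref{eq:problem}.
With suitable regularization, they need $\O(T + \sqrt{\kappa T})$ iterations~\citep{marumo2025accelerated,marumo2026recipe}.
The leading term does not depend on $\kappa$, but each iteration evaluates all $n$ rows.

\emph{Variance-reduced methods} such as SPIDER~\citep{fang2018spider} and PAGE~\citep{li2021page} exploit the sum in \eqref{eq:problem}.
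Even in the favorable case where all rows obey the same bounds and the residuals stay bounded, the relevant smoothness constant is of order $\sigma^2 + LR$.
These methods then need $\O(n + \sqrt n (1 + \kappa) T)$ row evaluations.
They replace $n$ by $\sqrt n$ at the price of a factor $\kappa$.

\citet{marumo2026recipe} seek parameter-free methods that are both model-based and stochastic.
They show that higher-order regularization makes the Gauss--Newton method and PAGE parameter-free without acceptance tests.
The two methods remain separate instances of their framework, however, and they leave open whether the Gauss--Newton bound is optimal.
Thus, it has been unclear whether one method can have both advantages, and what the true complexity of \eqref{eq:problem} is.

\paragraph{Contributions.}
We answer both questions.
Define
\begin{align}
  \mathcal N(n, T, \kappa) \coloneqq \sqrt n\, T + (nT)^{3/4} \min\{n, \kappa\}^{1/4} + n T^{2/3}.
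  \label{eq:N}
\end{align}
\begin{itemize}
  \item
  Under average smoothness, i.e., when $L$ and $\sigma$ refer to the Frobenius norm, we give a Gauss--Newton method that needs $\O(\mathcal N + n \log\log\kappa)$ row evaluations.
  For $T \geq n^2$, this is $\O(\sqrt n\, T + n \log\log\kappa)$.
  \item
  The method is parameter-free in the sense of~\citep{marumo2026recipe}.
  It has no acceptance test, and an arbitrary choice of its one tuning constant affects the bound only by a factor independent of $n$, $\epsilon$, and $\sigma$.
  \item
  Every randomized algorithm needs $\Omega(\mathcal N)$ row evaluations.
  Hence, all three terms in \eqref{eq:N}, which scale as $\epsilon^{-2}$, $\epsilon^{-3/2}$, and $\epsilon^{-4/3}$, are intrinsic to the problem.
  \item
  When $L$ and $\sigma$ refer to the operator norm, as in~\citep{marumo2026recipe}, the complexity is between $\Omega(nT)$ and $\O(nT + n \log\log\kappa)$.
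  The first term of the Gauss--Newton bound is therefore optimal even among methods that sample rows, while the second is not.
\end{itemize}

The three terms have a common origin.
Write $F(\bar x + s) = F(\bar x) + J(\bar x) s + \delta$, where $\norm{\delta} = \O(\norm{s}^2)$.
The error of the Gauss--Newton model at $\bar x$ is
\begin{align}
  \inner{F(\bar x)}{\delta} + \inner{J(\bar x) s}{\delta} + \tfrac12 \norm{\delta}^2,
  \label{eq:three_errors}
\end{align}
with parts of orders two, three, and four in $s$.
The first part can be tracked by sampling rows according to their squared residuals, and the second by sampling them according to their leverage scores.
The third can be concentrated in an arbitrary row and cannot be tracked.
Each part limits how long one full Jacobian remains useful, and each limit contributes one term to \eqref{eq:N}.

\paragraph{Organization.}
Section~\ref{sec:upper} presents and analyzes the algorithm.
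Section~\ref{sec:lower} proves the lower bounds and states the resulting characterization.
Both sections end with a discussion of related work, and Section~\ref{sec:conclusion} lists open questions.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, and $\norm{\cdot}_\rF$ for the Frobenius norm.
For a positive definite matrix $W$, let $\norm{s}_W \coloneqq \sqrt{s^\top W s}$ and $\norm{g}_* \coloneqq \sqrt{g^\top W^{-1} g}$.
The symbol $\dd$ denotes the derivative of a map, and $C$ denotes an absolute constant whose value may change between occurrences.

\section{Variance-reduced Gauss--Newton method}
\label{sec:upper}
This section proves the upper bounds.

\subsection{Algorithm and assumptions}
The main assumption is as follows.
\begin{assumption}
  \label{asm:frob}
  For all $x, x' \in \R^d$, we have $\norm{J(x) - J(x')}_\rF \leq L \norm{x - x'}$ and $\norm{J(x)}_\rF \leq \sigma$.
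\end{assumption}
If $F_i = r_i / \sqrt n$, so that $f$ is an empirical mean, the first condition reads $\frac1n \sum_i \norm{\nabla r_i(x) - \nabla r_i(x')}^2 \leq L^2 \norm{x - x'}^2$.
This is the average smoothness used for PAGE, imposed on the residuals rather than on their squares.
We also treat the weaker assumption used for the Gauss--Newton method in~\citep{marumo2026recipe}.
\begin{assumption}
  \label{asm:op}
  For all $x, x' \in \R^d$, we have $\norm{J(x) - J(x')} \leq L \norm{x - x'}$ and $\norm{J(x)} \leq \sigma$.
\end{assumption}
Either assumption implies $\norm{F(x+s) - F(x) - J(x) s} \leq \frac L2 \norm{s}^2$.

The algorithm takes a number of iterations $K \geq 1$, an arbitrary constant $c_\nu > 0$, and a positive number $R \geq \norm{F(x_0)}$, which may be taken to be the observed value $\norm{F(x_0)}$.
Set
\[
  \nu \coloneqq c_\nu R, \qquad \eta \coloneqq \frac{R}{\sqrt K}, \qquad \rho \coloneqq \frac{\eta}{\sqrt\nu}.
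\]
The iterations are grouped into epochs.
An epoch starts by evaluating all rows at the current iterate $\bar x$.
Let $\bar F \coloneqq F(\bar x)$, $\bar J \coloneqq J(\bar x)$, and $a_i \coloneqq \nabla F_i(\bar x)$, and define
\begin{align}
  W \coloneqq \bar J^\top \bar J + \nu I, \qquad
  \ell_i \coloneqq \norm{a_i}_*^2, \qquad
  D \coloneqq \sum_{i=1}^n \ell_i, \qquad
  p_i \coloneqq \frac12 \bigg( \frac{\ell_i}{D} + \frac{\bar F_i^2}{\norm{\bar F}^2} \bigg).
  \label{eq:snapshot}
\end{align}
A ratio with zero denominator is read as $1/n$.
The numbers $\ell_i$ are the ridge leverage scores of $\bar J$.
Since $D = \operatorname{tr}(\bar J^\top \bar J W^{-1})$, Assumption~\ref{asm:frob} gives
\begin{align}
  D \leq D_* \coloneqq \min\{ n, d, \sigma^2 / \nu \}.
  \label{eq:Dstar}
\end{align}
The length of the epoch and the mini-batch size are
\begin{align}
  m \coloneqq \floor[\Big]{ \min \big\{ \sqrt n,\ (nK/D)^{1/4},\ K^{1/3} \big\} } \geq 1,
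  \qquad
  b \coloneqq \ceil{n/m}.
  \label{eq:m}
\end{align}

Within the epoch, let
\[
  y(x) \coloneqq \bar F + \bar J (x - \bar x), \qquad
  \delta(x) \coloneqq F(x) - y(x), \qquad
  \psi_i(x) \coloneqq y_i(x) \delta_i(x).
\]
The sum of the $\psi_i$ consists of the first two parts of \eqref{eq:three_errors}, and
\begin{align}
  \nabla f(x) = \bar J^\top y(x) + \sum_{i=1}^n \nabla \psi_i(x) + (J(x) - \bar J)^\top \delta(x).
  \label{eq:decomposition}
\end{align}
The first term on the right is known.
We estimate the second recursively and discard the third.
Given the resulting estimator $g_k$, the step is
\begin{align}
  s_k \coloneqq \argmin_{\norm{s}_W \leq \eta} \Big\{ \inner{g_k}{s} + \frac12 \norm{\bar J s}^2 + \frac\nu2 \norm{s}^2 \Big\}
  = - \min \Big\{ 1, \frac{\eta}{\norm{g_k}_*} \Big\} W^{-1} g_k.
  \label{eq:step}
\end{align}
This is a Levenberg--Marquardt step with an additional constraint.
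The constraint is the limit $p \to \infty$ of the higher-order regularizer $\frac{\eta^2}{p} (\norm{s}_W / \eta)^p$.
As in~\citep{marumo2026recipe}, it limits the increase of $f$ when $\nu$ is misspecified.

These iterations make $\norm{\nabla f}_*$ small, and converting this norm directly to the Euclidean norm would cost a factor depending on $\sigma$.
Algorithm~\ref{alg:main} therefore ends with a few full Gauss--Newton steps whose radii shrink doubly exponentially.

\begin{algorithm}[t]
  \caption{Variance-reduced Gauss--Newton method}
  \label{alg:main}
  \begin{algorithmic}[1]
    \Require $x_0 \in \R^d$, $K \geq 1$, $c_\nu > 0$, $R \geq \norm{F(x_0)}$
    \For{$k = 0, 1, \dots, K-1$}
      \If{$k = 0$ or the current epoch has taken $m$ steps}
        \State Start an epoch: set $\bar x \gets x_k$ and $v_k \gets 0$, and compute \eqref{eq:snapshot} and \eqref{eq:m}
      \Else
        \State Draw $i_1, \dots, i_b$ independently from the distribution $(p_i)$
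        \State $v_k \gets v_{k-1} + \frac1b \sum_{l=1}^b \big( \nabla \psi_{i_l}(x_k) - \nabla \psi_{i_l}(x_{k-1}) \big) / p_{i_l}$
      \EndIf
      \State $g_k \gets \bar J^\top y(x_k) + v_k$ and $x_{k+1} \gets x_k + s_k$, where $s_k$ is given by \eqref{eq:step}
    \EndFor
    \State Choose $\hat x_0$ uniformly at random from $x_0, \dots, x_{K-1}$
    \For{$j = 0, 1, \dots$} \Comment{Final phase}
      \State $\zeta_j \gets 2^{-2^j}$
      \If{$j \geq 1$ and $\zeta_j \norm{J(\hat x_j)} \leq \sqrt\nu$} \Return $\hat x \coloneqq \hat x_j$ \EndIf
      \State $\hat x_{j+1} \gets \hat x_j + s$, where $s$ minimizes $\norm{F(\hat x_j) + J(\hat x_j) s}$ subject to $\norm{s} \leq \zeta_j \rho$
    \EndFor
  \end{algorithmic}
\end{algorithm}

When $d \leq n$, an entire epoch takes $\O(n d^2)$ arithmetic operations, the same order as one ordinary Gauss--Newton iteration.
Indeed, $W$ is factorized once, and $\bar J^\top y(x_k) = \nabla f(\bar x) + \bar J^\top \bar J (x_k - \bar x)$, so each iteration costs only $\O(bd + d^2)$.

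\subsection{Complexity analysis}
Let $\gamma \coloneqq L / c_\nu$ and $A \coloneqq 1 + \gamma$.
The definitions give
\begin{align}
  L \rho^2 = \frac{\gamma \eta^2}{R} = \frac{\gamma \eta}{\sqrt K},
  \qquad
  L \rho = \gamma \sqrt{\frac{\nu}{K}}.
  \label{eq:identities}
\end{align}
For iteration $k$, all epoch quantities, including the norm $\norm{\cdot}_*$, refer to the epoch in which $s_k$ is computed.
We have $\norm{\bar J s_k} \leq \eta$ and $\norm{s_k} \leq \rho$.
Every point $x$ on the segment from $x_k$ to $x_{k+1}$ satisfies
\begin{align}
  \norm{x - \bar x}_W \leq m \eta, \qquad \norm{x - \bar x} \leq m \rho, \qquad \norm{J(x) - \bar J} \leq L m \rho,
  \label{eq:radius}
\end{align}
and under Assumption~\ref{asm:frob} the last bound also holds in the Frobenius norm.
Define
\[
  \omega_k \coloneqq \norm{\nabla f(x_k)}_*, \qquad e_k \coloneqq \norm{g_k - \nabla f(x_k)}_*.
\]
We begin with the progress made in one step.
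Its error term does not involve $\sigma$.

\begin{lemma}
  \label{lem:descent}
  Suppose that Assumption~\ref{asm:op} holds.
  Then, for all $0 \leq k < K$, we have
  \begin{align}
    \norm{F(x_{k+1}) - F(x_k)} &\leq A \eta,
    \label{eq:F_change}\\
    f(x_{k+1}) - f(x_k) &\leq - \eta \omega_k + 2 \eta e_k + \eta^2 \Big( A^2 + \frac{A \norm{F(x_k)}}{2R} \Big).
    \label{eq:descent}
  \end{align}
\end{lemma}
\begin{proof}
  The Jacobian of $\delta$ is $J - \bar J$, so \eqref{eq:radius} gives $\norm{\delta(x_{k+1}) - \delta(x_k)} \leq L m \rho^2$.
  By \eqref{eq:identities} and $m \leq \sqrt K$, this is at most $\gamma \eta$.
  Adding $\norm{\bar J s_k} \leq \eta$ proves \eqref{eq:F_change}.
  Consequently,
  \begin{align*}
    f(x_{k+1}) - f(x_k)
    &= \inner{F(x_k)}{F(x_{k+1}) - F(x_k)} + \tfrac12 \norm{F(x_{k+1}) - F(x_k)}^2\\
    &\leq \inner{\nabla f(x_k)}{s_k} + \tfrac12 L \rho^2 \norm{F(x_k)} + \tfrac12 A^2 \eta^2.
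  \end{align*}
  By \eqref{eq:step}, $\inner{g_k}{s_k} = - \min\{ \norm{g_k}_*^2, \eta \norm{g_k}_* \} \leq - \eta \norm{g_k}_* + \eta^2 / 4$.
  Hence, $\inner{\nabla f(x_k)}{s_k} \leq - \eta \omega_k + 2 \eta e_k + \eta^2 / 4$.
  Substituting this bound and $L \rho^2 \leq A \eta^2 / R$ proves \eqref{eq:descent}.
\end{proof}

The next lemma bounds the estimation error.
Each of the three restrictions on $m$ in \eqref{eq:m} controls one part of \eqref{eq:three_errors}.

\begin{lemma}
  \label{lem:error}
  Suppose that Assumption~\ref{asm:frob} holds.
  Then, for all $0 \leq k < K$, we have
  \begin{align}
    \EE[e_k] \leq \eta \Big( \frac{17}{2} A^2 + \frac{3 A \EE[\norm{F(x_k)}]}{R} \Big).
    \label{eq:error}
  \end{align}
\end{lemma}
\begin{proof}
  Consider two consecutive iterates $x$ and $x^+ = x + s$ in one epoch, and let $h_i \coloneqq \nabla F_i(x^+) - \nabla F_i(x)$.
  Since $\nabla \psi_i = \delta_i a_i + y_i \nabla \delta_i$, the increment $\Delta_i \coloneqq \nabla \psi_i(x^+) - \nabla \psi_i(x)$ equals
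  \[
    \big( \delta_i(x^+) - \delta_i(x) \big) a_i + \inner{a_i}{s} \nabla \delta_i(x) + \inner{a_i}{x^+ - \bar x} h_i + \bar F_i h_i.
  \]
  We use $\inner{a_i}{w}^2 \leq \ell_i \norm{w}_W^2$, $\norm{w}_*^2 \leq \norm{w}^2 / \nu$, and \eqref{eq:radius} to obtain
  \[
    \norm{\Delta_i}_*^2
    \leq 4 \ell_i \Big( \big( \delta_i(x^+) - \delta_i(x) \big)^2 + \rho^2 \norm{\nabla \delta_i(x)}^2 + m^2 \rho^2 \norm{h_i}^2 \Big)
    + \frac{4 \bar F_i^2 \norm{h_i}^2}{\nu}.
  \]
  By Assumption~\ref{asm:frob}, we have $\sum_i \norm{h_i}^2 \leq L^2 \rho^2$, and each of the three terms in the parentheses sums over $i$ to at most $L^2 m^2 \rho^4$.
  Moreover, $\ell_i \leq 2 D p_i$ and $\bar F_i^2 \leq 2 \norm{\bar F}^2 p_i$.
  In particular, $\Delta_i = 0$ if $p_i = 0$.
  Therefore,
  \begin{align}
    \sum_{i \colon p_i > 0} \frac{\norm{\Delta_i}_*^2}{p_i}
    \leq 24 D L^2 m^2 \rho^4 + \frac{8 \norm{\bar F}^2 L^2 \rho^2}{\nu}
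    = \gamma^2 \eta^2 \Big( \frac{24 D m^2}{K} + \frac{8 \norm{\bar F}^2}{R^2} \Big),
    \label{eq:variance}
  \end{align}
  where the equality uses \eqref{eq:identities}.

  Condition on the history up to the start of the epoch containing $k$.
  The length of an epoch is fixed when it starts, so this conditioning does not affect the samples drawn within it.
  Since $\nabla \psi_i(\bar x) = 0$, the vector $v_k - \sum_i \nabla \psi_i(x_k)$ is a sum of fewer than $m$ martingale differences.
  Each has conditional second moment at most $1/b$ times the right-hand side of \eqref{eq:variance}.
  As $m / b \leq m^2 / n$, the conditional second moment of the sum is at most
  \[
    \gamma^2 \eta^2 \Big( \frac{24 D m^4}{nK} + \frac{8 m^2 \norm{\bar F}^2}{n R^2} \Big)
    \leq \gamma^2 \eta^2 \Big( 5 + \frac{3 \norm{\bar F}}{R} \Big)^2,
  \]
  where we have used $m^4 \leq nK/D$ and $m^2 \leq n$.
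  The discarded term in \eqref{eq:decomposition} satisfies
  \[
    \norm{(J(x_k) - \bar J)^\top \delta(x_k)}_* \leq \frac{L^2 m^3 \rho^3}{2 \sqrt\nu} = \frac{\gamma^2 \eta m^3}{2K} \leq \frac{\gamma^2 \eta}{2},
  \]
  because $m^3 \leq K$.
  Finally, \eqref{eq:F_change} and $m \eta \leq R$ give $\norm{\bar F} \leq \norm{F(x_k)} + A R$.
  Combining these bounds with Jensen's inequality proves \eqref{eq:error}.
\end{proof}

The objective value need not decrease monotonically, and both lemmas involve the current residual.
The dependence is only linear, which allows us to close the estimate for every $c_\nu$.

\begin{lemma}
  \label{lem:average}
  Suppose that Assumption~\ref{asm:frob} holds.
  Then, we have
  \[
    \max_{0 \leq k \leq K} \EE[\norm{F(x_k)}] \leq 17 A R,
    \qquad
    \frac1K \sum_{k=0}^{K-1} \EE[\omega_k] \leq 138 A^2 \eta.
  \]
\end{lemma}
\begin{proof}
  Let $Z \coloneqq \max_{k \leq K} \EE[\norm{F(x_k)}^2]^{1/2} / R$, which is finite by \eqref{eq:F_change}.
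  Lemmas~\ref{lem:descent} and~\ref{lem:error} give $\EE[f(x_{k+1}) - f(x_k)] \leq - \eta \EE[\omega_k] + \eta^2 (18 A^2 + 7 A Z)$.
  Summing this bound and using $K \eta^2 = R^2$, we obtain, for all $k \leq K$,
  \[
    \EE[f(x_k)] + \eta \sum_{l < k} \EE[\omega_l] \leq R^2 \Big( \frac12 + 18 A^2 + 7 A Z \Big).
  \]
  Thus, $Z^2 \leq 37 A^2 + 14 A Z$, which implies $Z \leq 17 A$.
  Substituting this bound with $k = K$ gives the second claim.
\end{proof}

We now analyze the final phase.
It removes the part of the gradient that is amplified by the Jacobian.

\begin{lemma}
  \label{lem:final}
  Suppose that Assumption~\ref{asm:op} holds and that $\nabla f(\hat x_0) = J(\hat x_0)^\top w_0 + u_0$.
  Then, the final phase takes at most $1 + \log_2 \log_2 (2 + \sigma / \sqrt\nu)$ steps, and
  \[
    \norm{\nabla f(\hat x)} \leq \norm{u_0} + \frac{\norm{w_0}^2}{2 \rho} + L \rho \norm{F(\hat x_0)} + L^2 \rho^3 + \sqrt\nu L \rho^2.
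  \]
\end{lemma}
\begin{proof}
  The number of steps follows from $\norm{J} \leq \sigma$.
  In this proof, write $\hat F_j \coloneqq F(\hat x_j)$, $\hat J_j \coloneqq J(\hat x_j)$, and $\rho_j \coloneqq \zeta_j \rho$.
  Suppose that $\nabla f(\hat x_j) = \hat J_j^\top w_j + u_j$, and let $s \coloneqq \hat x_{j+1} - \hat x_j$.
  The optimality condition gives $\hat J_j^\top (\hat F_j + \hat J_j s) = - \mu s$ for some $\mu \geq 0$, with $\norm{s} = \rho_j$ if $\mu > 0$.
  Taking the inner product with $s$ yields
  \[
    \mu \norm{s}^2 = - \inner{w_j}{\hat J_j s} - \norm{\hat J_j s}^2 - \inner{u_j}{s} \leq \tfrac14 \norm{w_j}^2 + \rho_j \norm{u_j}.
  \]
  Hence, $\mu \norm{s} \leq \norm{u_j} + \norm{w_j}^2 / (4 \rho_j)$.
  We have $\nabla f(\hat x_{j+1}) = \hat J_{j+1}^\top w_{j+1} + u_{j+1}$, where
  \[
    w_{j+1} \coloneqq \hat F_{j+1} - \hat F_j - \hat J_j s,
    \qquad
    u_{j+1} \coloneqq (\hat J_{j+1} - \hat J_j)^\top (\hat F_j + \hat J_j s) - \mu s.
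  \]
  Since $\zeta_{j+1} = \zeta_j^2$ and $\norm{\hat F_j + \hat J_j s} \leq \norm{\hat F_j}$, it follows that
  \[
    \norm{w_{j+1}} \leq \frac{L \rho^2 \zeta_{j+1}}{2},
    \qquad
    \norm{u_{j+1}} \leq \norm{u_j} + \frac{\norm{w_j}^2}{4 \rho_j} + L \rho_j \norm{\hat F_j}.
  \]
  Using $\sum_j \zeta_j \leq 1$, we obtain $\norm{\hat F_j} \leq \norm{\hat F_0} + L \rho^2 / 2$ and $\sum_{j \geq 1} \norm{w_j}^2 / (4 \rho_j) \leq L^2 \rho^3 / 16$.
  At termination, $\norm{\hat J_j^\top w_j} \leq \sqrt\nu L \rho^2 / 2$.
  Summing the recursion for $\norm{u_j}$ and using $\rho_0 = \rho / 2$ proves the claim.
\end{proof}

Combining the lemmas gives the upper bounds.

\begin{theorem}
  \label{thm:upper}
  Suppose that Assumption~\ref{asm:frob} holds.
  For every $K \geq 1$ and $c_\lambda \coloneqq c_\nu > 0$, the output of Algorithm~\ref{alg:main} satisfies
  \begin{align}
    \norm{\nabla f(\hat x)} \leq C \Big( 1 + \frac{L}{c_\nu} \Big)^4 \sqrt{\frac{c_\nu R^3}{K}}
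    \label{eq:rate}
  \end{align}
  with probability at least $3/4$.
  The number of row evaluations is always at most
  \begin{align}
    28 \Big( \sqrt n\, K + (nK)^{3/4} D_*^{1/4} + n K^{2/3} \Big) + n \Big( 2 + \log_2 \log_2 \big( 2 + \sigma / \sqrt{\nu} \big) \Big).
    \label{eq:cost}
  \end{align}
  If only Assumption~\ref{asm:op} holds and \eqref{eq:m} is replaced by $m = 1$, the same statements hold with $nK$ in place of the first term of \eqref{eq:cost}.
\end{theorem}
\begin{proof}
  Let $k$ be the random index with $\hat x_0 = x_k$.
  By Lemma~\ref{lem:average} and Markov's inequality, we have $\omega_k \leq C A^2 \eta$ and $\norm{F(x_k)} \leq C A R$ with probability at least $3/4$.
  Let $q \coloneqq W^{-1} \nabla f(x_k)$, so that $\norm{q}_W = \omega_k$.
  The decomposition required in Lemma~\ref{lem:final} holds with
  \[
    w_0 \coloneqq \bar J q, \qquad u_0 \coloneqq \nu q - (J(x_k) - \bar J)^\top w_0.
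  \]
  We have $\norm{w_0} \leq \omega_k$ and $\norm{u_0} \leq (\sqrt\nu + L m \rho) \omega_k \leq A \sqrt\nu\, \omega_k$.
  By \eqref{eq:identities} and $1 / \rho = \sqrt\nu / \eta$, each of the five terms in Lemma~\ref{lem:final} is at most $C A^4 \sqrt\nu\, \eta$.
  This proves \eqref{eq:rate}.

  One sample requires its row at $x_k$, $x_{k-1}$, and $\bar x$, so an epoch costs at most $n + 3 m b \leq 7n$ evaluations.
  Let $m_*$ be the minimum in \eqref{eq:m} with $D_*$ in place of $D$, before rounding.
  Then $1 \leq m_* \leq K$, and every epoch except possibly the last has at least $\floor{m_*}$ steps.
  Hence, there are at most $4K / m_*$ epochs.
  Adding the cost of the final phase gives \eqref{eq:cost}.

  If $m = 1$, then $e_k = 0$ and Lemma~\ref{lem:error} is not needed.
  All other steps use only Assumption~\ref{asm:op}.
\end{proof}

For any fixed $c_\nu$, the bound \eqref{eq:rate} shows that $K = \O(\epsilon^{-2})$ suffices.
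The algorithm never needs $\sigma$, since it computes $D$ from the observed Jacobian.
If $L$ is known up to a constant factor, then $c_\nu = \Theta(L)$ gives $K = \O(1 + T)$ and $D_* = \O(\min\{n, \kappa\})$.
For $T \geq 1$, the cost \eqref{eq:cost} becomes $\O(\mathcal N + n \log\log(16 + \kappa))$.

\paragraph{Related work.}
\citet{ueda2010global} proved an $\O(\epsilon^{-2})$ iteration bound for the Levenberg--Marquardt method, and \citet{marumo2025accelerated} showed that its leading term is independent of $\sigma$.
The choice $\nu \propto R$ and the treatment of nonmonotone steps follow~\citep{marumo2026recipe}.
Incremental methods can solve the Gauss--Newton subproblems~\citep{drusvyatskiy2019efficiency}, but all residuals are then still linearized in each outer iteration.
The stochastic Gauss--Newton and prox-linear methods of~\citep{trandinh2020stochastic,zhang2022stochastic} address a different structure, in which the average is taken inside the outer function.
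Our estimator combines known ingredients: recursive gradient estimation~\citep{nguyen2017sarah,fang2018spider}, control variates built from local models~\citep{gower2018tracking}, and ridge leverage scores~\citep{alaoui2015fast}.
The new point is to apply them to the functions $\psi_i$ in the Gauss--Newton metric, where the variance \eqref{eq:variance} depends on the size of the Jacobian only through $D \leq n$.

\section{Lower bounds}
\label{sec:lower}
This section shows that the bounds of Theorem~\ref{thm:upper} cannot be improved, apart from the doubly logarithmic term.
An algorithm may query any row at any point, adaptively and at random, and may output any point.

The hard instances consist of $S$ stages.
Each stage has a secret key stored in the first $n' \coloneqq n - 1$ rows, which we call \emph{private}.
The last row contains a lock for each stage.
At a stationary point, an auxiliary variable $u$ must match the key of the first unfinished stage, which opens its lock and creates a nonzero gradient.
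Hence, all stages must be finished.
Finding one key takes $\Omega(n)$ queries, so the task is to fit as many stages as possible into the smoothness budget.

\subsection{Hard instances}
Fix a smooth even function $\chi \colon \R \to [0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.
For $a > 0$, define the radial map
\[
  \pi_a(v) \coloneqq \frac{v}{\norm{v}} \int_0^{\norm{v}} \chi(s/a)\, ds, \qquad \pi_a(0) \coloneqq 0.
\]
In every dimension, $\pi_a$ is smooth, is the identity on the ball of radius $a$, and satisfies $\norm{\pi_a(v)} \leq \min\{\norm{v}, 2a\}$, $\norm{\dd \pi_a} \leq 1$, and $\norm{\dd^2 \pi_a} \leq C/a$.

Let $n \geq 2$ and $0 < \tau \leq 1/200$.
The construction uses a length $r$ and positive integers $G$, $M$, and $D$ such that
\begin{align}
  \tau \leq r \leq \tau^{1/3}, \qquad n'/2 \leq G M \leq n', \qquad G \in \{1, D\}, \qquad D \geq 8 \log n.
  \label{eq:conditions}
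\end{align}
Note that $r^2 \leq 1/32$.
Set $S \coloneqq \ceil{32 / (\tau r)}$.
The variable is $x = (x^1, \dots, x^S, u) \in (\R^{d_0})^S \times \R^D$, where $d_0$ will be large, and the initial point is $0$.

We form $G$ disjoint groups of $M$ private rows.
The remaining private rows, if any, are identically zero.
For each stage $t$, draw the following objects independently and uniformly: a unit vector $q_t \in \R^{d_0}$, a \emph{key} $\xi_t \in \{\pm D^{-1/2}\}^D$, and a \emph{marked row} $i_{t,j}$ in each group $j$.
With an absolute constant $B \geq 1$ to be fixed below, define
\[
  z_t \coloneqq \inner{q_t}{\pi_B(x^t)}, \qquad
  \theta_t \coloneqq \frac\pi2 \big( 1 - \chi(z_t / r) \big), \qquad
  \beta_t \coloneqq \cos^2 \theta_t \prod_{s < t} \sin^2 \theta_s.
\]
The weights $\beta_t$ are nonnegative and sum to at most $1$.
They select the first unfinished stage: if $\abs{z_s} \geq 2r$ for all $s < t$ and $\abs{z_t} \leq r$, then $\beta_t = 1$.

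The private rows are
\begin{align}
  (F_1, \dots, F_{n'}) \coloneqq y(u) + \bar V, \qquad \bar V \coloneqq \sum_{t=1}^S \beta_t V_t(u),
  \label{eq:private}
\end{align}
where $y$ and $V_t$ are given by one of three models.
Below, $\mathbf e_i$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\tilde u \coloneqq \pi_{2r}(u)$.
\begin{description}
  \item[Model I.]
  Let $G = 1$, $M = n'$, $D = \ceil{8 \log n}$, and $r = \min\{ \sqrt M \tau, \tau^{1/3} \}$.
  Set
  \[
    y = M^{-1/2} \mathbf 1, \qquad
    V_t = \big( r^2 - \lambda \inner{\xi_t}{\tilde u} \big) \mathbf e_{i_{t,1}}, \qquad
    \lambda \coloneqq \frac{\tau}{M^{-1/2} + r^2} \leq r.
  \]
  \item[Model II.]
  Let $G = D$ and $r = \tau^{1/2} M^{1/4}$.
  Set $y_i = M^{-1/2} u_j$ for each row $i$ in group $j$, and
  \[
    V_t = - r^2 \sum_{j=1}^D \xi_{t,j} \mathbf e_{i_{t,j}}.
  \]
  \item[Model III.]
  Let $G = D = n'$, $M = 1$, and $r = \tau$.
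  Set
  \[
    y = D^{-1/2} \mathbf 1, \qquad V_t = - \tau \sqrt D \sum_{j=1}^D \xi_{t,j} \tilde u_j \mathbf e_j.
  \]
\end{description}
In each model, a marked row stores $D/G$ signs of the key, and an unmarked row stores none.

To define the last row, let $c_0 \coloneqq 1 / (512 \norm{\chi'}_\infty) \leq 1/512$ and
\begin{align*}
  \phi(z) &\coloneqq \tau \int_0^z \big( 1 - \chi(2s/\tau) \big)\, \chi\big( \max\{s, 0\} / (2r) \big)\, ds,\\
  U_t &\coloneqq - c_0 \tau z_t\, \chi(z_t / \tau)\, \chi\big( 8 \norm{u/\tau - \xi_t} \big).
\end{align*}
The function $\phi$ vanishes on $[-\tau/2, \tau/2]$ and satisfies $0 \leq \phi' \leq \tau$, $\abs{\phi''} \leq C$, and $\phi \leq 4 \tau r$.
Moreover, $\phi'(z) = \tau$ whenever $z \leq -\tau$ or $\tau \leq z \leq 2r$.
The \emph{lock} $U_t$ satisfies $\abs{U_t} \leq 2 c_0 \tau^2$ and $\norm{\nabla_u U_t} \leq \tau / 32$.
With an absolute constant $\Lambda$ to be fixed below, set $F_n \coloneqq \sqrt{2 \Phi}$, where
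\begin{align}
  \Phi \coloneqq 2 + 132 \Lambda + \frac{c_0 \tau}{8} \sum_{t=1}^S \norm{x^t}^2 + \frac{\iota}{2} \norm{u}^2 - \Lambda \sum_{t=1}^S \phi(z_t) + \sum_{t=1}^S \beta_t U_t.
  \label{eq:public}
\end{align}
Here, $\iota = 1$ in Models~I and~III, and $\iota = 0$ in Model~II.
Since $S \tau r \leq 33$, we have $\Phi \geq 1$.

\subsection{Smoothness and stationary points}
The first lemma shows that mixing with the weights $\beta_t$ preserves smoothness, with constants independent of the number of stages.

\begin{lemma}
  \label{lem:mixing}
  Let $\norm{\cdot}_\circ$ be the Frobenius norm or the operator norm.
  Let $Y_1, \dots, Y_S$ be smooth vector-valued functions of $x$ such that $\norm{Y_t} \leq C r^2$, $\norm{\dd Y_t}_\circ \leq C r$, and $\dd Y_t$ is $C$-Lipschitz in $\norm{\cdot}_\circ$.
  Then, $\bar Y \coloneqq \sum_t \beta_t Y_t$ satisfies the same bounds with a larger absolute constant.
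  Moreover, $\sum_s \abs{\partial \beta_s / \partial z_t} \leq C / r$ for every $t$.
\end{lemma}
\begin{proof}
  Consider the unit vector $\Psi \coloneqq \bigotimes_{t=1}^S (\cos\theta_t, \sin\theta_t)$, with coordinates indexed by $\alpha \in \{0,1\}^S$.
  As a function of $\theta$, it satisfies $\partial_t^2 \Psi = - \Psi$, and the vectors $\Psi$, $\partial_t \Psi$, and $\partial_s \partial_t \Psi$ with $s < t$ are orthonormal.
  Its first and second derivatives along a direction $h \in \R^S$ therefore have norms $\norm{h}$ and at most $\sqrt3 \norm{h}^2$, respectively.
  Each $\theta_t$ depends only on $x^t$, with first and second derivatives bounded by $C/r$ and $C/r^2$.
  By the chain rule and polarization, $\Psi$ as a function of $x$ satisfies $\norm{\dd \Psi} \leq C/r$ and $\norm{\dd^2 \Psi} \leq C/r^2$.

  The weight $\beta_t$ is the sum of $\Psi_\alpha^2$ over all $\alpha$ whose first zero is at position $t$.
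  The last claim thus follows from the Cauchy--Schwarz inequality and $\norm{\partial \Psi / \partial z_t} \leq C/r$.
  For such $\alpha$, let $Y_\alpha \coloneqq Y_t$, and let $Y_\alpha \coloneqq 0$ if $\alpha$ has no zero.
  Then $\bar Y = \sum_\alpha \Psi_\alpha^2 Y_\alpha$ and
  \[
    \dd \bar Y = \sum_\alpha \Psi_\alpha^2 \dd Y_\alpha + 2 \sum_\alpha \Psi_\alpha Y_\alpha \nabla \Psi_\alpha^\top.
  \]
  Let a dot denote differentiation along a unit vector.
  The derivative of $\dd \bar Y$ along that vector is
  \[
    \sum_\alpha \Psi_\alpha^2 \dd \dot Y_\alpha
    + 2 \sum_\alpha \Psi_\alpha \dot\Psi_\alpha \dd Y_\alpha
    + 2 \sum_\alpha \big( \dot\Psi_\alpha Y_\alpha + \Psi_\alpha \dot Y_\alpha \big) \nabla \Psi_\alpha^\top
    + 2 \sum_\alpha \Psi_\alpha Y_\alpha \nabla \dot\Psi_\alpha^\top.
  \]
  For any vectors $b_\alpha$, we have $\norm{\sum_\alpha b_\alpha \nabla \Psi_\alpha^\top}_\rF \leq (\sum_\alpha \norm{b_\alpha}^2)^{1/2} \norm{\dd \Psi}$, and the same holds with $\dot\Psi$ in place of $\Psi$.
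  Together with $\sum_\alpha \abs{\Psi_\alpha \dot\Psi_\alpha} \leq C/r$, this shows that $\norm{\dd \bar Y}_\circ \leq C r$ and that each of the four sums has norm at most $C$.
\end{proof}

Next, we locate the stationary points.
The proof also fixes $\Lambda$ and $B$.

\begin{lemma}
  \label{lem:stationary}
  There exist absolute constants $\Lambda$ and $B$ such that, in each model satisfying \eqref{eq:conditions}, every point with $\norm{\nabla f(x)} \leq c_0 \tau / 2$ satisfies $z_t > 2r$ for all $t$.
\end{lemma}
\begin{proof}
  In all three models, we have
  \[
    f = \text{const} + \frac{c_0 \tau}{8} \sum_t \norm{x^t}^2 + \frac12 \norm{u}^2 + H,
    \qquad
    H \coloneqq - \Lambda \sum_t \phi(z_t) + \sum_t \beta_t U_t + P,
  \]
  where $P \coloneqq \inner{y}{\bar V} + \frac12 \norm{\bar V}^2$.
  We regard $H$ and $P$ as functions of $(z, u)$ and claim that
  \begin{align}
    \norm{\nabla_u P} &\leq \tau + r^2 \norm{u},
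    \label{eq:P1}\\
    \norm{\nabla_u P + \tau \xi_t} &\leq r^2 \norm{u} \qquad \text{if } \beta_t = 1 \text{ and } \norm{u} \leq 2r,
    \label{eq:P2}\\
    \abs{\inner{y}{V_t}} &\leq 3 \tau r \qquad\quad \text{if } \norm{u} \leq 2 \tau.
    \label{eq:P3}
  \end{align}
  In Model~I, we have $\norm{\dd_u \bar V} \leq \lambda$ and $\norm{\bar V} \leq r^2 + \lambda \norm{u}$, so $\norm{\nabla_u P} \leq \lambda (M^{-1/2} + r^2) + \lambda^2 \norm{u}$, which gives \eqref{eq:P1}.
  Under the conditions of \eqref{eq:P2}, $\nabla_u P = - \tau \xi_t + \lambda^2 \inner{\xi_t}{u} \xi_t$.
  The bound \eqref{eq:P3} follows from $r M^{-1/2} \leq \tau$ and $\lambda M^{-1/2} \leq \tau$.
  In Model~II, all three bounds follow because $\inner{y}{V_t} = - \tau \inner{\xi_t}{u}$ and $\bar V$ does not depend on $u$.
  In Model~III, they follow from $\inner{y}{V_t} = - \tau \inner{\xi_t}{\tilde u}$, $\norm{\dd_u \bar V} \leq \tau$, and $\norm{\bar V} \leq \tau \norm{u}$.

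  Now suppose that $\norm{\nabla f(x)} \leq c_0 \tau / 2$.
  The gradient with respect to $u$ and the bound on $\nabla_u U_t$ give
  \begin{align}
    \norm{u + \nabla_u P} \leq \tau / 16.
    \label{eq:u_stationary}
  \end{align}
  By \eqref{eq:P1} and $r^2 \leq 1/32$, it follows that $\norm{u} \leq 2 \tau$.
  We also have $\norm{V_t} \leq 5 r^2$ in each model.
  Combining these facts with \eqref{eq:P3}, the last claim of Lemma~\ref{lem:mixing}, and $r^3 \leq \tau$ yields
  \[
    \abs{\partial_{z_t} H + \Lambda \phi'(z_t)} \leq C_1 \tau
  \]
  for an absolute constant $C_1$ that does not depend on $\Lambda$ or $B$.
  Set $\Lambda \coloneqq C_1 + 2$ and $B \coloneqq 4 (\Lambda + C_1 + 1) / c_0$.
  The identity
  \[
    \nabla_{x^t} f = \frac{c_0 \tau}{4} x^t + (\partial_{z_t} H)\, \dd \pi_B(x^t)^\top q_t
  \]
  shows that $\norm{x^t} \leq B$.
  Therefore, $z_t = \inner{q_t}{x^t}$, and the inner product with $q_t$ gives
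  \begin{align}
    \abs[\Big]{ \frac{c_0 \tau}{4} z_t + \partial_{z_t} H } \leq \frac{c_0 \tau}{2}.
    \label{eq:z_stationary}
  \end{align}
  If $z_t \leq - \tau$ or $\tau \leq z_t \leq 2r$, then $\partial_{z_t} H \leq - 2 \tau$ and $z_t \leq 1$, which contradicts \eqref{eq:z_stationary}.
  Thus, for every $t$, either $\abs{z_t} < \tau$ or $z_t > 2r$.

  Suppose that the first case occurs, and let $t$ be the smallest such index.
  Then $\beta_t = 1$ in a neighborhood of $z$.
  By \eqref{eq:P2} and \eqref{eq:u_stationary}, we have $\norm{u - \tau \xi_t} \leq \tau / 8$, so the last factor of $U_t$ equals $1$.
  Consequently, $\partial_{z_t} H = - \Lambda \phi'(z_t) - c_0 \tau \leq - c_0 \tau$, which again contradicts \eqref{eq:z_stationary}.
\end{proof}

The instances have the required smoothness.

\begin{lemma}
  \label{lem:smooth}
  There exists an absolute constant $C_2$ such that, under \eqref{eq:conditions}, $\norm{F(0)} \leq C_2$ and the following hold.
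  Model~I satisfies Assumption~\ref{asm:frob} with $L = \sigma = C_2$.
  Model~II satisfies Assumption~\ref{asm:frob} with $L = C_2$ and $\sigma = C_2 \sqrt D$.
  Model~III satisfies Assumption~\ref{asm:op} with $L = \sigma = C_2$.
\end{lemma}
\begin{proof}
  The maps $V_t$ satisfy the hypotheses of Lemma~\ref{lem:mixing}.
  In Model~I, this holds in the Frobenius norm because $V_t$ has a single nonzero entry and $\lambda \leq r$.
  In Model~II, $V_t$ is constant with norm $r^2$.
  In Model~III, it holds in the operator norm because $V_t$ is $\tau \tilde u$ up to sign changes.
  The map $y$ is constant in Models~I and~III, and it is linear with Frobenius norm $\sqrt D$ in Model~II.
  This proves the claims for the private rows.

  Since $\tau \leq r$, the functions $U_t$ also satisfy the hypotheses of Lemma~\ref{lem:mixing}.
  The remaining terms of \eqref{eq:public} have a block-diagonal Hessian with bounded blocks.
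  Hence, $\norm{\nabla^2 \Phi} \leq C$.
  As $\Phi$ is nonnegative, this implies $\norm{\nabla \Phi}^2 \leq 2 C \Phi$, and so $\norm{\nabla F_n}^2 \leq C$.
  The identity $\nabla^2 F_n = (\nabla^2 \Phi - \nabla F_n \nabla F_n^\top) / F_n$ and $F_n \geq 1$ then give $\norm{\nabla^2 F_n} \leq C$.
  Finally, $\norm{y(0)} \leq 1$, $\norm{\bar V} \leq 5 r^2$, and $\Phi(0) = 2 + 132 \Lambda$.
\end{proof}

\subsection{Complexity analysis}
We now show that the stages must be completed one at a time, at an average cost of $\Omega(n)$ each.

\begin{lemma}
  \label{lem:queries}
  Consider any of the three models, with \eqref{eq:conditions} satisfied and $d_0$ sufficiently large.
  An algorithm that makes at most $n' / (8 \tau r)$ row evaluations outputs a point with $\norm{\nabla f(x)} \leq c_0 \tau / 2$ with probability less than $1/4$.
\end{lemma}
\begin{proof}
  We may fix the random seed of the algorithm.
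  Let $N \coloneqq \floor{n' / (8 \tau r)}$, and note that $N \leq S G M / 128$.

  \emph{A simulated oracle.}
  Let $F^{t,+}$ be obtained from $F$ by deleting the terms $\beta_s V_s$, $\phi(z_s)$, and $\beta_s U_s$ with $s > t$.
  Let $F^{t,-}$ be obtained from $F^{t,+}$ by replacing the function $z_t$ by $0$.
  The simulation keeps a counter $t$, initially $1$.
  A query is a \emph{hit} if its $u$-component satisfies $\norm{u / \tau - \xi_t} \leq 1/4$.
  A hit is answered according to $F^{t,+}$, after which the counter increases by one.
  Any other query is answered according to $F^{t,-}$.
  The simulation stops if the counter exceeds $S$.

  \emph{The simulation is faithful.}
  Call a query, or the output, \emph{bad} if it is made while the counter is $t$ and satisfies $\abs{z_s} \geq \tau / 2$ for some $s \geq t$.
  Near a query that is not bad, we have $\theta_t = 0$ and $\phi(z_s) = 0$ for all $s \geq t$, and hence $\beta_s = 0$ for all $s > t$.
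  If the query is not a hit, then $U_t$ also vanishes near it.
  The simulated answer to such a query is therefore the true one.
  Points chosen while the counter is at most $s$ do not depend on $q_s$.
  For a fixed point, $\EE[z_s^2] \leq 4 B^2 / d_0$.
  By Chebyshev's inequality and the union bound, a bad point occurs with probability at most $16 (N + 1) S B^2 / (d_0 \tau^2)$, which is at most $1/8$ for large $d_0$.

  \emph{Each stage is long with probability at least $1/2$.}
  Condition on all vectors $q_s$ and on the keys and marked rows of the stages before $t$.
  These determine the history up to the start of stage $t$, whose key and marked rows are still uniform.
  Consider the next $j_0 \coloneqq \floor{G M / 32}$ queries, all answered according to $F^{t,-}$.
  This agrees with the simulation until the first hit.
  The last row of $F^{t,-}$ does not depend on the secrets of stage $t$.
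  A private row reveals at most whether it is marked and, if so, the signs stored in it.
  We give this information to the algorithm.

  Let $X$ be the number of marked rows found.
  A query to a group that has received fewer than $M/2$ queries finds a new marked row with conditional probability at most $2/M$.
  At most $2 j_0 / M$ groups receive $M/2$ or more queries.
  Hence, $\EE[X] \leq 4 j_0 / M \leq G/8$, and $X \geq G/2$ has probability at most $1/4$.

  While fewer than $G/2$ marked rows have been found, $D' \geq D/2$ signs of $\xi_t$ are independent and uniform given the history.
  A hit requires $u_j \xi_{t,j} \leq 0$ to hold for at most $D/16 \leq D'/8$ indices $j$, because each such index contributes at least $1/D$ to $\norm{u/\tau - \xi_t}^2$.
  By Hoeffding's inequality, this has conditional probability at most $\exp(-9 D' / 32) \leq \exp(-D/8) \leq 1/n$.
  The stage thus ends within $j_0$ queries with probability at most $1/4 + j_0 / n < 1/2$.

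  \emph{Combining the stages.}
  To complete all stages within $N$ queries, more than $3S/4$ of them must end within $j_0$ queries.
  The number of such stages is stochastically dominated by a binomial variable with parameters $S$ and $1/2$.
  This event therefore has probability at most $\exp(-S/8) \leq \exp(-4)$.
  If it does not occur and no point is bad, then the simulation coincides with the true run and the output satisfies $\abs{z_S} < \tau / 2$.
  By Lemma~\ref{lem:stationary}, the output then has $\norm{\nabla f(x)} > c_0 \tau / 2$.
  The claim follows from $1/8 + \exp(-4) < 1/4$.
\end{proof}

It remains to select the model with the smallest $r$.

\begin{theorem}
  \label{thm:lower}
  There exist absolute constants $c, T_0 > 0$ with the following property.
  Let $n \geq 2$, and let $L, \sigma, R, \epsilon > 0$ satisfy $\kappa \geq 1$ and $T \geq T_0$.
  For every randomized algorithm that makes at most $c\, \mathcal N(n, T, \kappa)$ row evaluations, there is an instance satisfying Assumption~\ref{asm:frob} and $\norm{F(x_0)} \leq R$ on which its output is $\epsilon$-stationary with probability less than $1/4$.
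  Under Assumption~\ref{asm:op}, the same holds with $c\, n T$ evaluations.
\end{theorem}
\begin{proof}
  Replacing $F(x)$ by $a F(a' x)$ maps $(L, \sigma, R, \epsilon)$ to $(a a'^2 L, a a' \sigma, a R, a^2 a' \epsilon)$ and preserves $T$ and $\kappa$.
  We may thus assume that $x_0 = 0$ and $L = R = C_2$, so that $\sigma = C_2 \sqrt\kappa$.
  Set $\tau \coloneqq 2 \epsilon / c_0 = \Theta(T^{-1/2})$, and choose $T_0$ so that $\tau \leq 1/200$.
  By Lemmas~\ref{lem:smooth} and~\ref{lem:queries} and averaging over the random instance, each admissible model gives the lower bound $n' / (8 \tau r)$.

  Model~I is always admissible.
  With $r_{\mathrm I} \coloneqq \min\{ \sqrt{n'} \tau, \tau^{1/3} \}$, it gives
  \[
    \frac{n'}{8 \tau r_{\mathrm I}} = \Omega \big( \sqrt n\, T + n T^{2/3} \big).
  \]
  Let $n_0$ be an absolute constant such that $\sqrt{n'} / 2 \geq 8 \log n$ for all $n \geq n_0$.
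  For $n < n_0$, the displayed bound is $\Omega(nT)$ and proves both claims.
  Assume from now on that $n \geq n_0$.

  For Model~II, take $D \coloneqq \min\{ \floor{\kappa}, n' \}$, $M \coloneqq \floor{n' / D}$, and $r_{\mathrm{II}} \coloneqq \tau^{1/2} M^{1/4} \geq \tau$.
  Then
  \[
    \frac{n'}{8 \tau r_{\mathrm{II}}} = \Omega \big( (nT)^{3/4} \min\{n, \kappa\}^{1/4} \big).
  \]
  If $r_{\mathrm{II}} \geq r_{\mathrm I}$, this bound already follows from Model~I.
  Otherwise, $r_{\mathrm{II}} < \tau^{1/3}$ and $r_{\mathrm{II}} < \sqrt{n'} \tau$, which mean that $M < \tau^{-2/3}$ and $M < n'^2 \tau^2$.
  Hence, $M^4 < n'^2$ and $D \geq n' / (2M) > \sqrt{n'} / 2 \geq 8 \log n$, so Model~II is admissible.
  This proves the first claim.

  Under Assumption~\ref{asm:op}, Model~III is admissible and gives $n' / (8 \tau^2) = \Omega(nT)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following characterization.

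\begin{corollary}
  \label{cor:main}
  Let $n \geq 2$, $\kappa \geq 1$, and $T \geq T_0$.
  Let $Q$ be the smallest number of row evaluations with which a randomized algorithm finds an $\epsilon$-stationary point with probability at least $1/2$ on every instance with $\norm{F(x_0)} \leq R$, in every dimension.
  Then
  \begin{alignat*}{3}
    c\, \mathcal N(n, T, \kappa) &\leq Q &&\leq C \big( \mathcal N(n, T, \kappa) + n \log\log(16 + \kappa) \big) \qquad &&\text{under Assumption~\ref{asm:frob},}\\
    c\, n T &\leq Q &&\leq C \big( n T + n \log\log(16 + \kappa) \big) &&\text{under Assumption~\ref{asm:op}.}
  \end{alignat*}
\end{corollary}

The two sides agree up to an absolute constant whenever $\log\log(16 + \kappa) \leq T^{2/3}$.
Under Assumption~\ref{asm:frob}, the bound $\mathcal N$ is of order $\sqrt n\, T + n T^{2/3}$ for $\kappa = \O(1)$ and of order $\sqrt n\, T + n T^{3/4}$ for $\kappa \geq n$.
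Thus, the polynomial effect of ill-conditioning is confined to one lower-order term, and it saturates at $\kappa = n$.

\paragraph{Related work.}
Chains of randomly hidden directions, combined with a bounded radial map and a weak quadratic term, are due to \citet{carmon2020lower}.
Progress that occurs only on rare queries was used by \citet{arjevani2023lower}.
For general finite sums, lower bounds of order $\sqrt n\, \epsilon^{-2}$ appear in~\citep{fang2018spider,zhou2019lower,li2021page}, and \citet{peng2026dense} obtain them under individual smoothness by spreading the hidden information over all components.
These results concern arbitrary summands and do not describe the roles of $L$ and $\sigma$ in \eqref{eq:problem}.
\citet{yudin2026optimal} prove lower bounds for methods of Gauss--Newton type that query the full linearization, and \citep{accelerated2026} considers inexact and sampled linearizations while retaining this measure of cost.
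Theorem~\ref{thm:lower} counts single rows and places no restriction on the algorithm.
To our knowledge, the dependence on $n$ and $\kappa$ in Corollary~\ref{cor:main} and the separation between the two assumptions are new.

\section{Conclusion}
\label{sec:conclusion}
We determined the number of row evaluations needed to find a stationary point of a nonlinear least-squares problem, up to constant factors and an additive doubly logarithmic term.
Under average smoothness, the advantages of the Gauss--Newton method and of variance reduction can be obtained simultaneously by a parameter-free method without acceptance tests.
Under smoothness in the operator norm alone, evaluating the full Jacobian in every iteration is already optimal.

Some questions remain.
We do not know whether the term $n \log\log\kappa$ is necessary.
Our lower bounds use high dimensions and rows whose individual smoothness constants can exceed the average, so the complexity may be smaller when all rows obey the same bounds.
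That case, the expectation setting, and losses other than the square are natural next steps.

\end{document}
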